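# Symmetric Cumulants of Fractional Order and the Phase-Blind Separation of Complex-Valued Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

The complex FastICA algorithm of Douglas owes its simple dynamics to a contrast that ignores the phases with which the sources are mixed. We ask whether contrasts of this kind can separate arbitrary non-Gaussian sources. We exhibit a non-Gaussian source whose symmetric cumulants of orders 4, 6, 8, … all vanish, and show that it defeats every phase-blind contrast based on finitely many moments. We then prove, without moment assumptions, that a source is Gaussian if the modulus of its characteristic function has the Gaussian geometric mean on every centered circle. This yields symmetric cumulants of any real order α > 2. For light-tailed sources, circular or not, every α outside a discrete set gives a phase-blind fixed-point iteration that converges with order α − 1 from almost every start and, with deflation, extracts all non-Gaussian sources. Thus every even order can fail while almost every order succeeds.

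## 1. INTRODUCTION

Complex-valued independent component analysis (ICA) starts from measurements

$$\mathbf x(k)=\mathbf A\mathbf s(k),\tag{1}$$

where $\mathbf A$ is an unknown invertible $(m\times m)$ matrix and the sources $s_i$ are independent, with zero mean and unit power. A linear output $y=\mathbf b^T\mathbf x$ equals $\mathbf c^T\mathbf s$, where $\mathbf c=\mathbf A^T\mathbf b$. Douglas [1] extended FastICA [2, 3] to noncircular sources through the identity

$$\kappa_4[y]=\sum_{i=1}^m\kappa_4[s_i]\,|c_i|^4,\tag{2}$$

where $\kappa_4[y]=E\{|y|^4\}-2(E\{|y|^2\})^2-|E\{y^2\}|^2$ is the symmetric kurtosis. Only the amplitudes $|c_i|$ appear in (2). They therefore evolve as in real-valued FastICA, while the phases stay fixed up to sign. Douglas calls this behavior phase-blind.

The guarantee in [1] requires all but one of the kurtoses to be nonzero, although non-Gaussianity alone suffices for separability [4]. Is this gap the price of phase-blindness? Call a real function $J$ of the output distribution a *phase-blind contrast* if

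$$J[y_1+e^{j\theta}y_2]=J[y_1+y_2]\tag{3}$$

for all independent $y_1,y_2$ and all $\theta$. Call it *additive* if $J[y_1+y_2]=J[y_1]+J[y_2]$. We ask whether such contrasts can extract every non-Gaussian source, and whether they can do so while retaining an identity like (2).

The obvious candidates are higher cumulants, as used in [5]. By Marcinkiewicz's theorem [6], a non-Gaussian variable with all moments has infinitely many nonzero cumulants. However, only those with equally many conjugated and unconjugated arguments satisfy (3). Non-Gaussian complex variables whose cumulants of orders three to seven vanish are given in [7]. We know of no earlier treatment of the whole phase-blind sequence.

Characteristic functions offer another route to ICA [8, 9]. The closest contrast to ours is that of Kumar et al. [10], who subtract the Gaussian term from the log-modulus of the characteristic function. Their analysis of its extrema assumes that a third derivative keeps its sign on half-lines for each source. The general theory of such iterations in [11] likewise assumes a convexity property.

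In this paper, we show that cumulants of integer order cannot close the gap, and that cumulants of fractional order can. The latter average the log-modulus over phase and scale, so that an identity like (2) holds with no sign or convexity assumption. The main work is to prove that this averaging does not erase non-Gaussianity. As in [1], the convergence theorem concerns exact statistics. For finite records we prove consistency.

## 2. ON THE SYMMETRIC CUMULANTS OF A COMPLEX-VALUED SOURCE

Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi)$. For any complex random variable $s$, define

$$\varphi_s(\xi)=E\{e^{j(\xi^*s+\xi s^*)}\},\qquad \Phi_s(r)=\big\langle\log|\varphi_s(re^{j\theta})|\big\rangle\in[-\infty,0].\tag{4}$$

Since $\varphi_{cs}(\xi)=\varphi_s(c^*\xi)$, independence gives

$$\Phi_{\mathbf c^T\mathbf s}(r)=\sum_{i=1}^m\Phi_{s_i}(|c_i|r).\tag{5}$$

"Gaussian" will include noncircular and degenerate Gaussian laws. Every Gaussian variable of variance $\sigma^2$ has $\Phi_s(r)=-\sigma^2r^2$.

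If $s$ has all moments, let $\kappa_{p,q}$ be the joint cumulant of $p$ copies of $s$ and $q$ copies of $s^*$. We call $\kappa_{2p}=\kappa_{p,p}$ the *symmetric cumulant* of order $2p$. Averaging the Taylor expansion of $\log\varphi_s$ removes all other cumulants:

$$\Phi_s(r)=\sum_{p=1}^n\frac{(-1)^p\kappa_{2p}[s]}{(p!)^2}r^{2p}+O(r^{2n+2}),\qquad r\to0.\tag{6}$$

The next theorem, proved in Appendix A, shows that these numbers can miss a source entirely.

**Theorem 1.** *For $0<\epsilon\le1/64$, the function*

$$\varphi_s(\xi)=e^{-|\xi|^2}\big|1+\epsilon\,\xi^4e^{|\xi|^2/4}\big|^2\tag{7}$$

*is the characteristic function of a non-Gaussian source with zero mean, unit power, and $E\{s^2\}=0$. Its density lies between $0.15$ and $1.85$ times the standard circular Gaussian density, and*

$$\Phi_s(r)=-r^2+2\log^+\big(\epsilon r^4e^{r^2/4}\big).\tag{8}$$

*In particular, $\kappa_{2p}[s]=0$ for every $p\ge2$.*

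*Remark 1.* No non-Gaussian source with this last property is circular, since all its higher cumulants would then vanish. Nor can it have independent real and imaginary parts $s_R,s_I$. In that case $\kappa_{2p}[s]$ is the $2p$th cumulant of $s_R+s_I$, and Cramér's theorem [12], applied to the symmetrization of this sum, makes both parts Gaussian. The phenomenon needs the general source model of [1].

The failure extends beyond cumulants. The following result, proved in Appendix B, assumes no continuity.

**Theorem 2.** *Let $J$ be a phase-blind contrast defined on all zero-mean laws having all moments. Suppose that either*

(i) *$J$ depends on only finitely many moments, or*

(ii) *$J$ is additive.*

*If every source has the law (7), then $J[\mathbf c^T\mathbf s]=J[\gamma]$ for all unit vectors $\mathbf c$, where $\gamma$ is standard circular Gaussian.*

These sources have $E\{s^4\}=24\epsilon$, so a phase-sensitive statistic detects them already at order four.

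## 3. ON THE PHASE-BLIND CHARACTERIZATION OF GAUSSIAN SOURCES

In (8), $\Phi_s$ follows the Gaussian parabola for a while and then rises above it without bound. Our central result says that every non-Gaussian source with finitely many nonzero symmetric cumulants behaves this way. It is proved in Appendix C.

Call $s$ *light-tailed* if $E\{e^{|s|^2/\beta^2}\}<\infty$ for some $\beta>0$.

**Theorem 3.** *Let $s$ be any complex random variable. Suppose either that $\Phi_s$ agrees with an even polynomial near zero, or that $s$ has all moments and only finitely many nonzero symmetric cumulants. Then*

(i) *$s$ is light-tailed, and $\kappa_{2p}[s]=0$ for every $p\ge2$;*

(ii) *$\Phi_s(r)+\sigma^2r^2\ge0$ for all $r\ge0$, where $\sigma^2$ is the variance of $s$;*

(iii) *if $\Phi_s(r)+\sigma^2r^2$ is essentially bounded, then $s$ is Gaussian.*

**Corollary 1.** *A complex random variable is Gaussian if and only if $\Phi_s(r)=-\sigma^2r^2$ for some $\sigma$ and all $r\ge0$.*

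*Remark 2.* The Linnik–Zinger theorem states that if a finite product of positive powers of characteristic functions is Gaussian near the origin, then each factor is Gaussian. See [13, 14] for the theory of such decompositions. The function $e^{\Phi_s}$ is a continuous product over the real projections of $s$. Letting $\epsilon\to0$ in (8) shows that, for this product, no bounded range of $r$ suffices.

Corollary 1 answers our first question for all sources of finite power. We use a distance modeled on the Fourier metric of [15].

**Corollary 2.** *Suppose that at least one source is non-Gaussian. The maximizers over unit $\mathbf c$ of the phase-blind contrast*

$$\mathcal J[y]=\sup_{r>0}\frac{\big|e^{\Phi_y(r)}-e^{-r^2E\{|y|^2\}}\big|}{r^2}\tag{9}$$

*are exactly the outputs $y=e^{j\theta}s_i$ for which $\mathcal J[s_i]$ is largest. These sources are non-Gaussian.*

*Proof.* Unit power gives $\Phi_y(r)=-r^2+o(r^2)$. Hence the quotient in (9) tends to zero with $r$, and $\mathcal J$ is finite. By Corollary 1, $\mathcal J_0=\max_i\mathcal J[s_i]>0$.

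Suppose, after relabeling, that $0<|c_1|<1$. By (5), the numerator is the difference of two products whose factors lie in $[0,1]$. Exchanging the factors one at a time bounds the quotient by

$$\mathcal J_0\big(|c_1|^2+(1-|c_1|^2)e^{-|c_1|^2r^2}\big).$$

This stays away from $\mathcal J_0$ when $r$ stays away from zero. Thus $\mathcal J[y]<\mathcal J_0$. □

## 4. FIXED-POINT ALGORITHMS OF FRACTIONAL ORDER

### 4.1. Preliminaries

The contrast (9) is not additive. Theorem 2(ii) shows that an additive one can succeed only on a restricted class of laws. Call $s$ *admissible* if it has all moments and

$$\int_1^\infty|\Phi_s(r)|\,r^{-1-\alpha}\,dr<\infty\quad\text{for every }\alpha>2.\tag{10}$$

For admissible $s$ and $2n<\alpha<2n+2$, with $n\ge1$, define

$$\kappa_\alpha[s]=\frac{2\,\Gamma(1+\alpha/2)}{\Gamma(-\alpha/2)}\int_0^\infty\Big(\Phi_s(r)-\sum_{p=1}^n\frac{(-1)^p\kappa_{2p}[s]}{(p!)^2}r^{2p}\Big)\frac{dr}{r^{1+\alpha}}.\tag{11}$$

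Interpolating Taylor coefficients by a Mellin transform is the classical device behind Ramanujan's master theorem. The substance of the next result, proved in Appendix D, is part (iv).

**Theorem 4.** (i) *Light-tailed variables, infinitely divisible variables with all moments, and linear combinations of independent admissible variables are admissible.*

(ii) *For admissible $s$, the function $\alpha\mapsto\kappa_\alpha[s]$ extends holomorphically to $\operatorname{Re}\alpha>2$. Its values at $4,6,8,\ldots$ are the symmetric cumulants.*

(iii) *For independent admissible sources and all $\alpha>2$,*

$$\kappa_\alpha[\mathbf c^T\mathbf s]=\sum_{i=1}^m\kappa_\alpha[s_i]\,|c_i|^\alpha.\tag{12}$$

(iv) *If $s$ is Gaussian, then $\kappa_\alpha[s]\equiv0$. For every other admissible $s$, the zeros of $\kappa_\alpha[s]$ are isolated.*

Part (i) covers all finite constellations and all the uniform, Laplacian, and Gaussian sources simulated in [1].

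**Corollary 3.** *A non-Gaussian source with all moments either has infinitely many nonzero symmetric cumulants of even order, or is admissible and has $\kappa_\alpha\ne0$ for every real $\alpha>2$ other than $4,6,8,\ldots$.*

*Proof.* If the first alternative fails, Theorem 3 applies. The source is light-tailed, and the integrand in (11) is nonnegative and not almost everywhere zero. □

### 4.2. The single-unit algorithm and its convergence

Ordinary prewhitening gives $\mathbf v=\mathbf Q\mathbf s$ with $\mathbf Q$ unitary. Put $F(\mathbf w)=\kappa_\alpha[\mathbf w^T\mathbf v]$, which depends only on the law of the measurements. The update is

$$\widetilde{\mathbf w}_t=\frac2\alpha\,\frac{\partial F}{\partial\mathbf w^*}(\mathbf w_t),\qquad \mathbf w_{t+1}=\frac{\widetilde{\mathbf w}_t}{\|\widetilde{\mathbf w}_t\|}.\tag{13}$$

For $\alpha=4$, this is the algorithm in [1, (51)–(52)] with exact statistics.

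**Theorem 5.** *Let the sources be admissible and not all Gaussian. For every $\alpha>2$ outside a set having no accumulation point in $(2,\infty)$, the number $k_i=\kappa_\alpha[s_i]$ is nonzero exactly when $s_i$ is non-Gaussian. For such $\alpha$, the update (13) acts on $\mathbf c_t=\mathbf Q^T\mathbf w_t$ by*

$$\widetilde c_{it}=k_i|c_{it}|^{\alpha-2}c_{it}\tag{14}$$

*followed by normalization.*

*For almost every $\mathbf w_0$, the numbers $q_i=|k_i|^{1/(\alpha-2)}|c_{i0}|$ have a unique maximum $q_l>0$. The Gaussian coefficients then vanish after one step. All others keep their phases up to sign and satisfy*

$$\frac{|c_{it}|}{|c_{lt}|}=\Big|\frac{k_l}{k_i}\Big|^{1/(\alpha-2)}\Big(\frac{q_i}{q_l}\Big)^{(\alpha-1)^t}.\tag{15}$$

*Thus $s_l$ is extracted with order of convergence $\alpha-1$.*

*Proof.* Exclude the zeros in Theorem 4(iv) for each of the finitely many non-Gaussian sources. Differentiating (12) gives

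$$\widetilde{\mathbf w}_t=\mathbf Q^*\big(k_i|c_{it}|^{\alpha-2}c_{it}\big)_{i=1}^m,$$

which is (14) because $\mathbf Q^T\mathbf Q^*=\mathbf I$. Up to a common factor, each step raises $|k_i|^{1/(\alpha-2)}|c_{it}|$ to the power $\alpha-1$, as in [1, 2] for $\alpha=4$. This gives (15). Starts with a tied or zero maximum form a null set. □

*Remark 3.* An order drawn from any continuous distribution on $(2,\infty)$ works with probability one, without knowledge of the source laws. Also, for given sources, every $\alpha\ne4$ sufficiently close to $4$ works.

### 4.3. Separating several sources

Start each new unit at a random vector orthogonal to the limiting directions already found. The corresponding coefficients are zero and remain zero under (14), so Theorem 5 applies to the remaining sources. Deflation therefore extracts every non-Gaussian source, however many Gaussian ones are present. If exactly one source is Gaussian, it occupies the last remaining direction.

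### 4.4. Finite data records

An empirical law is bounded, so $\kappa_\alpha$ is defined for it with no truncation parameter. The following is proved in Appendix E.

**Theorem 6.** *Let the sources be light-tailed and the snapshots i.i.d., and fix $\alpha>2$. Let $\widehat\kappa_\alpha(\mathbf b)$ be the value of $\kappa_\alpha$ for the empirical law of $\mathbf b^T\mathbf x(1),\ldots,\mathbf b^T\mathbf x(N)$. Almost surely, $\widehat\kappa_\alpha(\mathbf b)\to\kappa_\alpha[\mathbf b^T\mathbf x]$ uniformly on bounded sets of $\mathbf b$.*

One may thus whiten by the inverse square root of the sample covariance and replace the derivative in (13) by difference quotients of step $h$. The function $F$ is continuously differentiable, and $\widetilde{\mathbf w}_t\ne0$ along the trajectories of Theorem 5. Hence each fixed iterate tends to its exact counterpart as $N\to\infty$ and then $h\to0$.

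## 5. AN EXAMPLE

Let all sources have the law (7), and let $r_0>0$ solve $\epsilon r_0^4e^{r_0^2/4}=1$. The pseudocovariance is zero, so the strong-uncorrelating transform adds nothing to whitening. With exact statistics, the unnormalized update of [1] returns the zero vector from every start, as does (13) at every even order.

On the other hand, inserting (8) into (11) and integrating by parts gives

$$\kappa_\alpha[s]=\frac{2\,\Gamma(1+\alpha/2)}{\Gamma(-\alpha/2)}\Big(\frac{8}{\alpha^2}+\frac{r_0^2}{\alpha(\alpha-2)}\Big)r_0^{-\alpha}.\tag{16}$$

For $\epsilon=1/64$, we have $r_0\approx2.13$ and $\kappa_3=r_0^{-3}+3/(8r_0)\approx0.28$. Order three separates this mixture with quadratic convergence, and order five does so with quartic convergence.

## 6. CONCLUSIONS

Phase-blindness does not limit which non-Gaussian sources of finite power can be extracted, but combining it with finitely many moments does. For admissible sources, letting the order of the symmetric cumulant vary continuously removes the nonzero-kurtosis assumption and keeps the exactly solvable dynamics of [1].

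We have not proved a finite-sample rate or run simulations. Since (11) uses the characteristic function where it is small, the estimator in Theorem 6 may converge slowly. Finding efficient estimators is an open problem.

## APPENDICES

## A. PROOF OF THEOREM 1

The density $g_v(x)=(\pi v)^{-1}e^{-|x|^2/v}$ has characteristic function $e^{-v|\xi|^2}$. Applying $\partial_{x^*}^4$ or $\partial_x^4$ multiplies this transform by $\xi^4$ or $\xi^{*4}$. Expanding (7) shows that it is the transform of

$$p=g_1+\epsilon(\partial_{x^*}^4+\partial_x^4)g_{3/4}+\epsilon^2\partial_x^4\partial_{x^*}^4g_{1/2}.$$

By Rodrigues' formula for the Laguerre polynomial $L_4$,

$$\frac{p(x)}{g_1(x)}=1+2\epsilon\Big(\frac43\Big)^5\operatorname{Re}(x^4)e^{-|x|^2/3}+768\,\epsilon^2L_4(2|x|^2)e^{-|x|^2}.$$

For $u\ge0$, we have $u^2e^{-u/3}\le36e^{-2}$ and the classical bound $|L_4(2u)|\le e^u$. Hence

$$|p/g_1-1|\le42\epsilon+768\epsilon^2<0.85.$$

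Since $\varphi_s(0)=1$, $p$ is a probability density. The expansion

$$\log\varphi_s(\xi)=-|\xi|^2+\epsilon(\xi^4+\xi^{*4})+O(|\xi|^6)$$

gives the stated moments and shows that $s$ is not Gaussian. Finally, Jensen's formula $\langle\log|1+ae^{4j\theta}|\rangle=\log^+|a|$ gives (8), and (6) gives the cumulants. □

## B. PROOF OF THEOREM 2

Fix a unit vector $\mathbf c$ and write $y_\epsilon=\mathbf c^T\mathbf s$, allowing $\epsilon=0$. Then $y_0$ has the law of $\gamma$. Every $y_\epsilon$ has a positive continuous density and, by (5), the same symmetric cumulants as $\gamma$.

*Case (i).* For some $n$, $J$ is a function of the vector $\mathbf k=(\kappa_{p,q})_{2\le p+q\le n}$. This vector lies in the real vector space defined by $\kappa_{q,p}=\kappa_{p,q}^*$. Let $\mathcal K$ be the set of attainable vectors.

A positive continuous density gives an interior point of $\mathcal K$. Indeed, adding a small real polynomial of degree at most $n$, restricted to the unit disc, can produce any small change in the moments of orders $0,\ldots,n$, because the Gram matrix of the monomials is invertible.

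A centered Poisson variable of intensity $\tau$, multiplied by $x\in\mathbb C$, has cumulant vector $\tau\mathbf e(x)$, where $\mathbf e(x)=(x^px^{*q})$. If $\mathbf k$ is interior and $\tau\geq 0$ is small, then $\mathbf k-\tau\mathbf e(x)$ is attainable. Rotating the Poisson summand and using (3) shows that $J$ takes the same value at $\mathbf k$ and at

$$\mathbf k+\tau\big(\mathbf e(e^{j\theta}x)-\mathbf e(x)\big).$$

Interchanging $x$ and $e^{j\theta}x$ allows negative $\tau$ as well.

These differences span the subspace on which all $\kappa_{p,p}$ vanish. To see this, note that a linear functional annihilating them corresponds to a rotation-invariant polynomial in $x,x^*$, which contains only terms with $p=q$. Choosing a basis among the differences shows that $J$ is locally constant along this subspace in the interior of $\mathcal K$. The continuous path $\epsilon\mapsto\mathbf k[y_\epsilon]$ stays in that interior and in one translate of the subspace. Hence $J[y_\epsilon]=J[y_0]$.

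*Case (ii).* Near zero, $h(\xi)=\log\varphi_{y_\epsilon}(\xi)+|\xi|^2$ is real and even, with a convergent expansion $\sum_{p\ne q}h_{pq}\xi^p\xi^{*q}$. Put $\omega=e^{2\pi j\sqrt2}$, so that $|1-\omega^n|\ge c/|n|$ for some $c>0$ and all $n\ne0$. Then

$$g(\xi)=\sum_{p\ne q}\frac{h_{pq}}{1-\omega^{p-q}}\,\xi^p\xi^{*q}$$

converges near zero, is real and even, and satisfies $g(\xi)-g(\omega\xi)=h(\xi)$.

After multiplication by a smooth radial cutoff equal to one near zero, $g$ is the transform of a real even Schwartz function $\nu$ with integral zero. Let $a_+$ and $a_-$ be compound Poisson variables whose jump intensities are the positive and negative parts of $\nu$. They have zero mean and all moments, and $\log\varphi_{a_+}-\log\varphi_{a_-}=g$ near zero. Consequently, with independent summands,

$$y_\epsilon+a_-+\omega^*a_+\qquad\text{and}\qquad\gamma+a_++\omega^*a_-$$

have equal characteristic functions on a disc about zero.

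We finish with a device familiar from the study of additive functionals of distributions (cf. [16]). The normalized autocorrelation of a narrow smooth radial bump is a characteristic function supported in that disc. Its law has zero mean and all moments. Adding an independent variable with this law to both sums makes them identically distributed. Now apply $J$. By additivity and $J[\omega^*a_\pm]=J[a_\pm]$, all auxiliary terms cancel, leaving $J[y_\epsilon]=J[\gamma]$. □

## C. PROOF OF THEOREM 3

We use standard facts about subharmonic functions [17], including two forms of the maximum principle.

- A subharmonic function bounded above on $\mathbb C$ is constant.
- If a subharmonic function is at most $C(1+|z|^2)$ in a sector of opening less than $\pi/2$, and at most $B$ on its sides, then it is at most $B$ throughout the sector (Phragmén–Lindelöf).

The passage from moments to an entire transform, followed by the ridge inequality, is the classical plan in [13]. Here each step must be carried out using angular averages only. We begin with a lemma.

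**Lemma 1.** *Let $f_1,f_2,\ldots$ be continuous real functions on the circle, and put $a_n=\max|f_n|$ and $b_n=\langle|f_n|\rangle$. Let $\ell_n$ be the average of the coefficient of $h^n$ in the formal series $\log(1+\sum_nf_nh^n)$. Suppose that $C\ge1$, that $b_1,b_2\le C$, and that for all $n\ge1$,*

$$|\ell_n|\le C^n,\qquad b_n\le\langle f_n\rangle+C^n,\qquad a_n\le C^n+Cn^2(b_n+b_{n+1}).\tag{C.1}$$

*Then $b_n\le Q^n$ for all $n$, where $Q$ depends only on $C$.*

*Proof.* For large $Q$, we show by induction that $b_n\le Q^{n-3/2}n^{-4}$ for $n\ge2$. The case $n=2$ is immediate. Let $n\ge3$. We have $a_1\le3C^2$, and the induction hypothesis gives $a_i\le C^i+2CQ^{i-1/2}i^{-2}$ for $2\le i\le n/2$. Therefore

$$\sum_{i\le n/2}a_iQ^{-i}\le\eta:=\frac{3C^2}{Q}+\sum_{i\ge2}\Big(\frac CQ\Big)^i+\frac{2C}{\sqrt Q},$$

and $\eta\to0$ as $Q\to\infty$. Expanding the logarithm gives

$$\langle f_n\rangle=\ell_n+\sum_{k=2}^n\frac{(-1)^k}{k}\sum_{n_1+\cdots+n_k=n}\langle f_{n_1}\cdots f_{n_k}\rangle.$$

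For $k<n$, a largest index lies between $\max(2,n/k)$ and $n-1$, and all other indices are at most $n/2$. Bound its factor in mean and the other factors by their maxima. The $k$ choices of its position cancel the factor $1/k$. The term $k=n$ is at most $a_1^n$. Thus

$$b_n\le2C^n+(3C^2)^n+Q^{n-3/2}n^{-4}\sum_{k\ge2}k^4\eta^{k-1}.$$

Since $n-3/2\ge n/2$, one sufficiently large $Q$ closes the induction for all $n$. □

Replacing $s$ by the difference of two independent copies doubles $\Phi_s$ and the symmetric cumulants. If this difference is light-tailed, so is $s$, by Fubini's theorem. If it is Gaussian, so is $s$, by Cramér's theorem. We may therefore assume that $s$ and $-s$ have the same law. Write

$$\rho=2|s|,\qquad X_\theta=e^{-j\theta}s+e^{j\theta}s^*=\rho\cos(\theta-\arg s),\qquad M_\theta(z)=E\{e^{zX_\theta}\}.$$

Then $M_\theta(jr)=\varphi_s(re^{j\theta})=E\{\cos(rX_\theta)\}$.

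*Step 1 (all moments are finite).* Only the first hypothesis requires an argument. Suppose that $E\{\rho^{2p-2}\}<\infty$, which is trivial for $p=1$. The remainder

$$q(u)=(-1)^p\Big(\cos u-\sum_{l<p}\frac{(-1)^lu^{2l}}{(2l)!}\Big)$$

satisfies $0\le q(u)\le C_p\min(u^{2p-2},u^{2p})$, and $q(u)\sim u^{2p}/(2p)!$ at zero. Write

$$M_\theta(jr)=T_\theta(r)+(-1)^pE\{q(rX_\theta)\},$$

where $T_\theta$ is an even polynomial with $T_\theta(0)=1$. By dominated convergence, the last expectation is $o(r^{2p-2})$ uniformly in $\theta$. It is nonnegative, so

$$\Phi_s(r)-\langle\log T_\theta(r)\rangle=(-1)^p(1+o(1))\big\langle E\{q(rX_\theta)\}\big\rangle.$$

The left side is even, analytic near zero, and $o(r^{2p-2})$. It is therefore $O(r^{2p})$. Fatou's lemma now gives $E\{\rho^{2p}\}<\infty$.

Under either hypothesis, then, all moments exist, and

$$P(z)=\sum_{p\ge1}\frac{\kappa_{2p}[s]}{(p!)^2}z^{2p}$$

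is a polynomial. As a formal series, it equals $\langle\log M_\theta(z)\rangle$.

*Step 2 (one exponential moment is finite).* Take $f_n=E\{X_\theta^n\}/n!$. This vanishes for odd $n$ and is nonnegative for even $n$. For even $n$, the bound $\langle\cos^n\theta\rangle\ge1/(n+1)$ gives

$$a_n\le E\{\rho^n\}/n!\le(n+1)b_n.$$

Lemma 1 applies and shows that $E\{\cosh(r\rho)\}<\infty$ for small $r$. Hence $R=\sup\{r:E\{e^{r\rho}\}<\infty\}$ is positive. By real analyticity,

$$\langle\log M_\theta(r)\rangle=P(r),\qquad|r|<R.\tag{C.2}$$

*Step 3 (all exponential moments are finite).* The function $K(re^{j\theta})=\log M_\theta(r)$ is smooth, even, and convex on the open disc of radius $R$, with $K(0)=0$. Hence $K\ge0$ and $\partial_rK\ge0$. Convexity in the tangential direction gives $\partial_\theta^2K\ge-r\partial_rK$.

By (C.2), the negative part of $\partial_\theta^2K$ has integral at most $2\pi rP'(r)$ over a period. The positive part has the same integral. Since $\partial_\theta K$ vanishes somewhere, $|\partial_\theta K|\le2\pi rP'(r)$. It follows that

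$$0\le\log M_\theta(r)\le P(r)+2\pi^2rP'(r),\qquad0\le r<R.\tag{C.3}$$

Suppose that $R<\infty$, and let $R/2\le r<R$. All constants in the rest of this step are independent of $r$. By (C.3), $1\le M_\theta(r)\le L$. Now take

$$f_n(\theta)=\frac{E\{X_\theta^ne^{rX_\theta}\}}{n!\,M_\theta(r)}.$$

Then $\ell_n=P^{(n)}(r)/n!$, which gives the first condition in (C.1). For $X<0$, we have $|X|^ne^{rX}/n!\le r^{-n}$. Thus $b_n\le\langle f_n\rangle+2(2/R)^n$, which is the second condition. The same inequality gives

$$\big\langle E\{(X_\theta^+)^ne^{rX_\theta}\}\big\rangle\le n!\,\big(Lb_n+(2/R)^n\big).\tag{C.4}$$

For $\rho\ge1$, consider the arc $|\theta-\arg s|\le((n+R)\rho)^{-1/2}$. On it, $X_\theta>0$, $X_\theta^n\ge\rho^n/2$, and $e^{rX_\theta}\ge e^{r\rho-1/2}$. Consequently

$$\big\langle(X_\theta^+)^ne^{rX_\theta}\big\rangle\ge c\,n^{-1/2}\rho^{n-1/2}e^{r\rho},$$

where $c>0$ depends only on $R$. Use this and (C.4) with $n+1$ in place of $n$, and split the expectation at $\rho=T\ge1$. The result is

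$$a_n\le\frac{E\{\rho^ne^{r\rho}\}}{n!}\le T^ne^{RT}+\frac{C_1n^2}{\sqrt T}\big(b_{n+1}+(2/R)^{n+1}\big).\tag{C.5}$$

Taking $T=1$ gives the third condition in (C.1).

It remains to bound $b_1$ and $b_2$. We have $b_1\le\ell_1+4/R$. Since $\langle f_2\rangle=\ell_2+\langle f_1^2\rangle/2$, we also have

$$b_2\le\ell_2+\tfrac12a_1b_1+8/R^2.$$

Insert (C.5) for $n=1$, with $T$ fixed so large that the coefficient of $b_2$ on the right is at most $1/2$. As $b_2$ is finite, this bounds it uniformly in $r$.

Lemma 1 and (C.5) now give $E\{\rho^ne^{r\rho}\}/n!\le Q_1^n$ for all $n\ge1$, with $Q_1$ independent of $r$. Hence $E\{e^{(r+h)\rho}\}<\infty$ for $0<h<1/Q_1$. Taking $r$ close to $R$ contradicts the definition of $R$. Thus $R=\infty$.

*Step 4 (a global lower bound).* The function

$$f(z,\zeta)=E\{e^{z(\zeta^{-1}s+\zeta s^*)}\}$$

is now holomorphic on $\mathbb C\times(\mathbb C\setminus\{0\})$, with $f(z,e^{j\theta})=M_\theta(z)$ and $f(0,\zeta)=1$. Define

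$$V(z)=\langle\log|M_\theta(z)|\rangle-\operatorname{Re}P(z).$$

This is subharmonic on $\mathbb C$ and, by (C.2), vanishes near zero. We claim that $V\ge0$.

Fix an open disc $D$ centered at zero and a number $B>\sup_DV$. Let $\mathcal A=\{\zeta:|\log|\zeta||\le B\}$. The zero set of $f$ is an analytic curve. Only finitely many vertical components $\{z=\text{const}\}$ meet the compact set $\overline D\times\mathcal A$. The rest of the curve has only finitely many singular points or vertical tangents there. Let $Z$ be the finite set of $z$-coordinates of all these exceptions.

Each $z_0\in D\setminus Z$ has a disc neighborhood $\mathcal N\subset D\setminus Z$ on which

$$f(z,\zeta)=g(z,\zeta)\prod_{i=1}^n(\zeta-\zeta_i(z)).$$

Here the branches $\zeta_i$ are holomorphic, nonzero, and repeated according to multiplicity, with $\zeta_i(z_0)\in\mathcal A$. The holomorphic factor $g$ has no zero on $\mathcal N\times\mathcal A$.

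Put $u_i=\log|\zeta_i|$. By Jensen's formula, $V-\sum_iu_i^+$ is harmonic on $\mathcal N$. Since $u_i^+-(-u_i)^+=u_i$ is harmonic, so is

$$V-\sum_i(\delta_iu_i)^+\tag{C.6}$$

for every choice of signs $\delta_i=\pm1$. Call $z_0$ *good* if (C.6) vanishes near $z_0$, and hence throughout $\mathcal N$, for some choice of signs.

Let $z_1\in\mathcal N$. The branches attached to $z_1$ are those with $|u_i(z_1)|\le B$.

- If $z_0$ is good, then each remaining branch has $\delta_iu_i(z_1)<0$, because $V(z_1)<B$. Its term vanishes near $z_1$, so $z_1$ is good.
- If $z_1$ is good, give the remaining branches the signs for which $\delta_iu_i(z_1)<0$. Then (C.6) vanishes near $z_1$, hence on $\mathcal N$, so $z_0$ is good.

The good points are thus open and closed in the connected set $D\setminus Z$. Points near zero are good, with $n=0$. Hence all points are good, and $V\ge0$ on $D\setminus Z$. Upper semicontinuity extends this to $D$, which was arbitrary.

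*Step 5 (parts (i) and (ii)).* Write $z=z_R+jz_I$. Step 4 and the ridge inequality $|M_\theta(z)|\le M_\theta(z_R)$ give

$$\operatorname{Re}P(z)\le\langle\log|M_\theta(z)|\rangle\le P(z_R).\tag{C.7}$$

Suppose that $P$ has degree $d\ge4$. Its leading coefficient is positive, because $P\ge0$ on the real axis. Letting $z\to\infty$ along $\arg z=2\pi/d$ in (C.7) gives $1\le\cos^d(2\pi/d)$, which is false. Hence $P(z)=\sigma^2z^2$.

By (C.3), $M_\theta(r)\le e^{C_2r^2}$ for all real $r$ and all $\theta$. The real and imaginary parts of $s$ therefore have Gaussian tail bounds, which proves (i). Moreover,

$$0\le V(z)\le\sigma^2z_I^2,\qquad V(jr)=\Phi_s(|r|)+\sigma^2r^2,$$

which proves (ii).

*Step 6 (part (iii)).* We may assume $\sigma>0$. Suppose that $V(jr)\le B$ for almost every real $r$. The subharmonic function $W(z)=\int_1^2V(\tau z)\,d\tau$ is at most $B$ on the whole imaginary axis, and $0\le W\le4\sigma^2z_I^2$.

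Fix $\eta>0$ and consider the first quadrant. The subharmonic function $W-\eta z_Rz_I$ is nonpositive where $4\sigma^2z_I\le\eta z_R$. The rest of the quadrant is a sector of opening less than $\pi/2$, on whose sides this function is at most $B$. Phragmén–Lindelöf bounds it by $B$ there too. Letting $\eta\to0$ and treating the other quadrants alike gives $W\le B$ on $\mathbb C$. Hence $W\equiv W(0)=0$.

By Jensen's formula, the mean of $V$ over $|z|=r$ equals

$$\Big\langle\sum_{a:\,M_\theta(a)=0}\log^+\frac r{|a|}\Big\rangle.$$

This is nonnegative and nondecreasing in $r$, so $W\equiv0$ forces it to vanish. Thus $M_\theta$ has no zeros for almost every $\theta$. Since $|M_\theta(z)|\le e^{C_2|z|^2}$, Hadamard's theorem makes $\log M_\theta$ a polynomial of degree at most two. So $X_\theta$ is Gaussian for almost every $\theta$, and by continuity for all $\theta$. Therefore $s$ is Gaussian. □

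## D. PROOF OF THEOREM 4

(i) For light-tailed $s$, choose $\beta$ with $E\{e^{|s|^2/\beta^2}\}\le2$. With $M_\theta$ as in Appendix C,

$$|M_\theta(z)|\le2e^{\beta^2|z|^2}.\tag{D.1}$$

Let $R\ge1$ and $H=\log2+16\beta^2R^2$. By Jensen's formula, $M_\theta$ has at most $H/\log2$ zeros in $|z|<2R$. Dividing by their Blaschke factors for that disc leaves a zero-free function $g$ with $|g|\le e^H$ and $|g(0)|\ge1$. Harnack's inequality, applied to $H-\log|g|$, gives $|\log|g||\le2H$ on $|z|\le R$.

On that smaller disc, the factor belonging to a zero $a$ has modulus between $|z-a|/(3R)$ and $1$. Its log-modulus therefore has $L^2$ norm $O(\sqrt R)$ on the segment $[0,jR]$. Summing these bounds gives

$$\int_0^R\big(\log|\varphi_s(re^{j\theta})|\big)^2\,dr\le C_\beta R^5.\tag{D.2}$$

Hence $\int_0^R|\Phi_s(r)|\,dr=O(R^3)$, and (10) follows by summing over dyadic intervals.

For infinitely divisible $s$ of variance $\sigma^2$, the Lévy–Khintchine formula gives $|\Phi_s(r)|\le\sigma^2r^2$. Closure under independent linear combinations follows from (5).

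(ii) Put $d_p=(-1)^p\kappa_{2p}[s]/(p!)^2$. For $2<\operatorname{Re}\alpha<2n+2$, define

$$I(\alpha)=\int_0^1\Big(\Phi_s(r)-\sum_{p=1}^nd_pr^{2p}\Big)\frac{dr}{r^{1+\alpha}}+\sum_{p=1}^n\frac{d_p}{2p-\alpha}+\int_1^\infty\Phi_s(r)\frac{dr}{r^{1+\alpha}}.$$

The first integral is finite. Near zero this follows from (6). If $\Phi_s$ is not known to be integrable on the rest of $(0,1]$, note that unit power gives $|\varphi_s(\xi)|\ge1-2|\xi|^2$, which settles only $r<1/\sqrt2$. We therefore understand (10) in its scale-invariant form, with the lower limit $1$ replaced by every positive number. All the laws in part (i) satisfy this form, by (D.2), the Lévy–Khintchine bound, and (5).

The expressions for different $n$ agree on their common domains, and they equal the integral in (11) for $2n<\alpha<2n+2$. Thus $I$ is meromorphic on $\operatorname{Re}\alpha>2$, with principal part $d_p/(2p-\alpha)$ at $2p$. Since

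$$\Gamma(-\alpha/2)\sim\frac{2(-1)^p}{p!\,(2p-\alpha)}\qquad(\alpha\to2p),$$

the prefactor in (11) removes the pole and gives the value $\kappa_{2p}[s]$.

(iii) Insert (5) into (11) and rescale $r$ in each term. Even orders follow by continuity.

(iv) For Gaussian $s$, the integrand in (11) vanishes. Conversely, suppose that the zeros of $\kappa_\alpha[s]$ are not isolated. Then $\kappa_\alpha[s]\equiv0$, so $I(3+j\omega)=0$ for every real $\omega$. But this is the Fourier transform of the integrable function

$$u\mapsto e^{-3u}\big(\Phi_s(e^u)+\sigma^2e^{2u}\big).$$

Hence $\Phi_s(r)=-\sigma^2r^2$ almost everywhere, and by continuity everywhere near zero. Theorem 3(iii) shows that $s$ is Gaussian. □

## E. PROOF OF THEOREM 6

First suppose that $y_N\to y$ in law and $E\{e^{|y_N|^2/\beta^2}\}\le2$ for all $N$. We show that $\kappa_\alpha[y_N]\to\kappa_\alpha[y]$. All moments converge, which settles even orders and the polynomial in (11).

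By (D.1) and Cauchy's estimates, the functions $\log M_\theta$ belonging to the $y_N$ are holomorphic and uniformly bounded on a common disc about zero. Small values of $r$ therefore contribute uniformly little to (11). By (D.2), the same holds for large $r$.

On a bounded intermediate interval, $\varphi_{y_N}\to\varphi_y$ pointwise. The limit is real analytic and hence nonzero almost everywhere. The bound (D.2) makes the logarithms uniformly integrable in $(r,\theta)$. The integrals over this interval converge, which proves the claim.

Now restrict to $\|\mathbf b\|\le B$, and choose $\beta$ with $E\{e^{B^2\|\mathbf x\|^2/\beta^2}\}<2$. Almost surely, the empirical law of $\mathbf x$ converges weakly to the true law and eventually satisfies the same inequality. On this event, the claim gives

$$\widehat\kappa_\alpha(\mathbf b_N)\to\kappa_\alpha[\mathbf b^T\mathbf x]$$

along any subsequence on which $\mathbf b_N\to\mathbf b$ within the ball. The limit is continuous in $\mathbf b$ by (12), so compactness gives uniform convergence. □
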